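\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}

\title{Generic Finite Termination of Projected Gradient Ascent on Elliptopes}
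\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study projected gradient ascent for the squared Frobenius norm on the elliptope and on its complex and block versions. The global maximizers encode cuts, phases, or orthogonal or unitary matrices. For every fixed nonsummable sequence of step sizes, bounded or not, we prove that the method reaches a global maximizer in finitely many steps from almost every starting point. If the step sizes are bounded below and each gradient carries a sufficiently small random error, polynomially many projections suffice from every starting point, with high probability. For infinite step sizes on the real $n\times n$ elliptope, one Gaussian perturbation of size $\sigma$ of a start with bounded entries gives termination in $O(\log(n/\sigma))$ steps with high probability. This order is optimal for $\sigma\le 1/n$.
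\end{abstract}
\maketitle

\section{Introduction}

Fix $n\ge2$ and $d\ge1$, and let $m=nd$. Let $\cH$ be the space of real symmetric, or of complex Hermitian, $m\times m$ matrices with the Frobenius norm. Write $\bd X$ for the block diagonal part of $X$, with $n$ blocks of size $d$. This paper is about the convex maximization problem
\begin{equation}\label{eq:problem}
\max_{X\in\cL}\ f(X)=\tfrac12\|X\|^2,\qquad \cL=\{X\in\cH: X\succeq0,\ \bd X=I\}.
\end{equation}
In the real case with $d=1$, the set $\cL$ is the elliptope, the feasible region of the Max-Cut relaxation \cite{gw,lp}. The other cases are the standard relaxations for synchronization of phases and of orthogonal or unitary matrices (see, e.g., \cite{boumal}). The maximizers of \eqref{eq:problem} are the matrices of rank $d$, which are the feasible points of the unrelaxed problems. An ascent method for \eqref{eq:problem} therefore rounds the solution of a relaxation, provided it does not stall at one of the many other stationary points.

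Felzenszwalb and Lee \cite{fl} analyzed projected gradient ascent (PGA) for general convex maximization. On compact sets, with step sizes bounded above and away from zero, they proved that accumulation points are first-order stationary. They also showed that for the objective in \eqref{eq:problem} the limit of infinite step sizes is iterated linear optimization.

We show that on $\cL$ the method does much more. For any nonsummable step sizes, finite or infinite, PGA lands exactly on a global maximizer after finitely many steps from almost every start (Theorem~\ref{thm:main}). With step sizes bounded below and small random errors in the gradient, it does so from every start after polynomially many projections, with high probability (Theorem~\ref{thm:noise}).

For infinite step sizes on the real elliptope we determine the smoothed complexity, in the sense of \cite{st}. If the entries of the starting matrix are bounded by one and receive Gaussian noise of size $\sigma$, then $O(\log(n/\sigma))$ steps suffice with high probability (Theorem~\ref{thm:log}), and $\Omega(\log(1/\sigma))$ steps can be necessary (Proposition~\ref{prop:lower}). We do not obtain a rate for a prescribed finite step size with exact gradients, and we make no claim about the weight of the resulting cut.

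The closest earlier work is by Felzenszwalb, Klivans and Paul. In \cite{fkp1} they introduced iterated linear optimization, characterized its fixed points on the real elliptope, and proved that only the vertices are attractive. This is a local statement, and it allows the other fixed points to capture a set of positive measure. In \cite[Section 5.2]{fkp2} they suggested, on the basis of experiments, that a generic start in the Max $k$-Cut relaxation always leads to a partition. Theorem~\ref{thm:main} contains the case $k=2$ of that statement.

Gradient methods avoid strict saddles from almost every start in smooth problems \cite{lee}, also with varying step sizes \cite{ppw,mb}. Those results need the iteration to pull null sets back to null sets. A projection does not have this property, and projected gradient methods can converge to a strict saddle from a set of positive measure \cite{nlr}. In \cite{dd} the difficulty is avoided by damping the iteration. We keep the iteration as it is and prove a substitute: the rank never increases, and null sets pull back to null sets within each manifold of constant rank (Proposition~\ref{prop:null}). Saddle avoidance alone gives no useful rate, since escaping can take exponential time \cite{du}.

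\section{Projected Gradient Ascent on Elliptopes}\label{sec:pga}

We first collect some standard facts. A matrix $X\in\cL$ of rank $r$ is $VV^*$, where $V$ has $d\times r$ blocks $V_i$ with $V_iV_i^*=I$. Since $V^*V$ is a sum of $n$ orthogonal projections, $X\preceq nI$. Since $\tr X=nd$, we get $f(X)\le n^2d/2$, with equality exactly when $r=d$.

Let $\cA=\{X\in\cH:\bd X=I\}$ and $\cK(X)=\{Z\in\cH:ZX=0\}$. The positive semidefinite matrices of rank $r$ form an analytic manifold $\cR_r$ with normal space $\cK(X)$ at $X$. Let $\cL_r=\cL\cap\cR_r$. If $X\in\cL_r$ and $F\in\cH$ is block diagonal, then $(FX+XF)/2$ is tangent to $\cR_r$ and has block diagonal part $F$. Hence $\cL_r$ is an analytic manifold of dimension $\dim\cA-\dim\cK(X)$, with tangent space
\[T_X=\{\xi\in\cH:\bd\xi=0,\ \xi\perp\cK(X)\}.\]
Null sets in $\cL_r$ refer to its Riemannian volume. By semidefinite duality, the normal cone of $\cL$ at $Y$ is
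\[N_\cL(Y)=\{D-Z: D=\bd D\in\cH,\ Z\in\cK(Y),\ Z\succeq0\}.\]

\begin{defin}[Projected Gradient Ascent]
Let $P_\cL$ be the orthogonal projection onto $\cL$, and let $\cM(X)=\argmax_{Y\in\cL}\langle X,Y\rangle$. A step of size $\eta\in(0,\infty)$ takes $X\in\cA$ to $Y=P_\cL(X+\eta X)$. A step of size $\infty$ takes $X$ to any $Y\in\cM(X)$. A \emph{PGA sequence} $\{X_k\}$ takes a step of size $\eta_k$ from $X_k$ to $X_{k+1}$.
\end{defin}

Put $h=\eta/(1+\eta)\in(0,1]$ and $\tau=1-h$. In both cases a step means that $X-\tau Y\in N_\cL(Y)$, that is,
\begin{equation}\label{eq:step}
X=\tau Y+h(D-Z),\qquad Z\succeq0,\quad ZY=0,\quad D=I+\bd Z.
\end{equation}

\subsection{Ranks and Null Sets}

Let $\lambda_s$ denote the $s$-th largest eigenvalue.

\begin{lem}\label{lem:mono}
Suppose a step takes $X\in\cL$ to $Y$, and let $s=\rank Y$. Then
\[f(Y)-f(X)\ge\frac{\|Y-X\|^2}{2h}\qquad\text{and}\qquad\lambda_s(X)\ge\tau\lambda_s(Y)+h.\]
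In particular $\rank Y\le\rank X$, and $Y=X$ if $\rank X=d$.
\end{lem}
\begin{proof}
We have $0\le\langle X-\tau Y,Y-X\rangle=h\langle Y,Y-X\rangle-\|Y-X\|^2$, and $f(Y)-f(X)=\langle Y,Y-X\rangle-\frac12\|Y-X\|^2$. This gives the first inequality. For a unit vector $y$ in the range of $Y$, \eqref{eq:step} gives $y^*Xy\ge\tau y^*Yy+h$. The second inequality follows from the min-max principle.
\end{proof}

The next lemma is the main structural fact. It says that the matrices sent to a given $Y$ meet each manifold $\cR_r$ transversally, whatever the step size.

\begin{lem}\label{lem:trans}
Suppose \eqref{eq:step} holds with $X\in\cL$. If $\Theta\in\cK(X)$ is orthogonal to $\bd Z'-Z'$ for all $Z'\in\cK(Y)$, then $\Theta=0$.
\end{lem}
\begin{proof}
We may assume $\ker X\neq0$. For nonzero $x\in\ker X$, \eqref{eq:step} gives $x^*Zx\ge x^*Dx>0$. So there is a matrix $K$ whose columns are a basis of $\ker X$, with $K^*ZK=I$ and $K^*DK\preceq I$. Write $\Theta=K\theta K^*$. Taking $Z'=ZK\theta'K^*Z$ for all Hermitian $\theta'$, we obtain
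\[\theta=K^*Z(\bd\Theta)ZK=\sum_iL_i^*F_iL_i.\]
Here $F_i$ is the $i$-th diagonal block of $D^{1/2}\Theta D^{1/2}$, and $L_i$ is the $i$-th block row of $D^{-1/2}ZK$.

Let $\|\cdot\|_1$ be the trace norm. Since $D^{1/2}K$ is a contraction and $\bd$ does not increase this norm, $\sum_i\|F_i\|_1\le\|\theta\|_1$. Since $Z^{1/2}K$ is an isometry, $ZKK^*Z\preceq Z$. Therefore
\[L_iL_i^*\preceq D_{ii}^{-1/2}Z_{ii}D_{ii}^{-1/2}=I-D_{ii}^{-1}\prec I.\]
It follows that $\|\theta\|_1\le c\|\theta\|_1$ for some $c<1$, so $\theta=0$.
\end{proof}

\begin{prop}\label{prop:null}
Fix $\eta\in(0,\infty]$ and a null set $\cN\subseteq\cL_s$. The set of $X\in\cA$ that a step of size $\eta$ can take into $\cN$ is null in $\cA$, and it meets every $\cL_r$ in a null set.
\end{prop}
\begin{proof}
The pairs $(Y,Z)$ with $Y\in\cL_s$ and $Z\in\cK(Y)$ form a manifold of dimension $\dim\cA$. The pairs with $Y\in\cN$ are a null subset. So is their image under the smooth map $\phi(Y,Z)=\tau Y+h(I+\bd Z-Z)\in\cA$. This proves the first claim.

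Now take a pair with $Z\succeq0$ and $\phi(Y,Z)\in\cL_r$. By Lemma~\ref{lem:trans}, the derivative of $\phi$ in $Z$ alone is transversal to $\cR_r$. Hence near this pair $\phi^{-1}(\cR_r)$ is a manifold of dimension $\dim\cL_r$, on which $(Y,Z)\mapsto Y$ is a submersion. The pairs with $Y\in\cN$ are null in this manifold, so their image is null in $\cL_r$. Countably many such neighborhoods cover all the pairs in question.
\end{proof}

\subsection{Instability of Stationary Points}

We now allow an error $\Xi\in\cH$ in the gradient, with $\bd\Xi=0$, so that $Y=P_\cL(X+\eta(X+\Xi))$. Then \eqref{eq:step} holds with $X+h\Xi$ in place of $X$. With $W=(X-Y)/h$ this gives
\begin{equation}\label{eq:vel}
D-Z=Y+W+\Xi,\qquad D=\bd\big((Y+W+\Xi)Y\big).
\end{equation}
Exact steps, including infinite ones, are the case $\Xi=0$.

\begin{defin}[Slow Steps]
A point $\bar Y\in\cL$ is \emph{$\rho$-stationary} if there is $\bar Z\succeq0$ in $\cK(\bar Y)$ such that $\bar D=I+\bd\bar Z$ satisfies $\|\bar D-\bar Z-\bar Y\|\le2\rho$. A step is \emph{$\rho$-slow at} $\bar Y$ if $\|Y-\bar Y\|$, $\|W\|$ and $\|\Xi\|$ are at most $\rho$.
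\end{defin}

When we compare two steps, $\Delta$ denotes the difference of corresponding quantities. The next lemma is a cone condition of the kind used in center-stable manifold theory, with constants that do not depend on the step size.

\begin{lem}\label{lem:cone}
Let $g=1/(2m^3)$ and $\rho=m^{-C}$, where $C$ is a large absolute constant. Let $\bar Y$ be $\rho$-stationary of rank $r>d$. There are orthogonal projections $\Pi_+\ne0$ and $\Pi_-$, whose sum $\Pi$ is the projection onto $T=T_{\bar Y}$, with the following properties. Put $q(\xi)=\max\{0,\|\Pi_+\xi\|-\|\Pi_-\xi\|\}$.
\begin{enumerate}[(a)]
\item Any two points of $\cL_r$ within $2\rho$ of $\bar Y$ satisfy $\|\Delta X\|\le2\|\Pi\Delta X\|$.
\item A step that is $\rho$-slow at $\bar Y$ ends in $\cL_r$.
\item If two such steps have the same size, start in $\cL_r$, and satisfy $\Pi_+\Delta\Xi=\Delta\Xi$, then
\[q(\Delta X+h\Delta\Xi)\le(1-hg/2)\,q(\Delta Y)+h\|\Delta\Xi\|/2.\]
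\end{enumerate}
\end{lem}
\begin{proof}
In this proof $O(\cdot)$ hides fixed powers of $m$. Since $\bar Y+\bar Z\succeq\bar D-2\rho I$ and $\bar Z\bar Y=0$, the matrix $\bar Z$ has rank $m-r$, and the nonzero eigenvalues of $\bar Y$ and $\bar Z$ are at least $\lambda_{\min}(\bar D)-2\rho\ge1/2$.

(a) Split matrices into blocks according to the range and kernel of $\bar Y$. If $\bd\xi=0$ and $F=\bd\xi_{22}$, then $\xi-\xi_{22}+(F\bar Y+\bar YF)/2\in T$. Hence
\begin{equation}\label{eq:tan}
\|\xi-\Pi\xi\|=O(\|\xi_{22}\|).
\end{equation}
In the ball of radius $2\rho$ around $\bar Y$, matrices of rank $r$ satisfy $X_{22}=\gamma(X)$, where $\gamma(X)=X_{21}X_{11}^{-1}X_{12}$. On this ball $\gamma'=O(\rho)$ and $\gamma''=O(1)$. So $\Delta X_{22}=O(\rho\|\Delta X\|)$, and (a) follows.

(b) By \eqref{eq:vel}, $D=\bd(\bar Y^2)+O(\rho)$. The same holds for $\bar D=\bd((\bar D-\bar Z)\bar Y)$. Thus $Z=\bar Z+O(\rho)$, so $\rank Z\ge m-r$ and $\rank Y\ge r$. As $ZY=0$, equality holds.

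(c) Define a self-adjoint operator $H\preceq I$ on $T$, of norm $O(1)$, by
\[\langle y,H\xi\rangle=\langle y,\xi\rangle-2\operatorname{Re}\tr(\bar Zy\bar Y^+\xi),\]
where $\bar Y^+$ is the pseudoinverse. We first find a positive eigenvalue of $H$. Write $\bar Y=VV^*$ with $V$ of size $m\times r$. Let $u$ be a unit eigenvector for $\lambda_{\min}(\bar D)$ supported on one block $i$. Since $r>d$, there is a unit vector $e$ with $V_ie=0$. Let $w=Ve$ and $\xi=uw^*+wu^*\in T$. Then $\|\xi\|^2=2|w|^2\le2n$, and
\[\langle\xi,H\xi\rangle=2|w|^2-2u^*\bar Zu=2\big(|w|^2-\lambda_{\min}(\bar D)+1\big)\ge2(1-2\rho).\]
So $H$ has an eigenvalue at least $1/(2m)$. As $\dim T\le m^2$, some interval $(a,a+g)\subseteq(0,1/(2m))$ contains no eigenvalue. Let $\Pi_+$ and $\Pi_-$ be the spectral projections above and below this interval.

Next we linearize. Let $y=\Pi\Delta Y$ and $\omega=\|\Delta Y\|+\|\Delta W\|+\|\Delta\Xi\|$. By \eqref{eq:vel}, $\Delta Z=O(\omega)$. The formula $W_{22}=\int_0^1\gamma'(Y+thW)[W]\,dt$ gives $\Delta W_{22}=O(\rho\omega)$. By \eqref{eq:tan}, both $\Delta Y$ and $\Delta W$ are within $O(\rho\omega)$ of $T$. Subtracting the two equations $ZY=0$ gives $\Delta Z\,\bar Y+\bar Zy=O(\rho\omega)$. For a unit $\xi\in T$ we have $\xi_{22}=0$, and hence
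\[\langle\Delta Z,\xi\rangle=-2\operatorname{Re}\tr(\bar Zy\bar Y^+\xi)+O(\rho\omega).\]
Since $\Pi\Delta D=0$, \eqref{eq:vel} now yields $\Pi\Delta W=-Hy-\Delta\Xi+O(\rho\omega)$. In particular $\omega=O(\|y\|+\|\Delta\Xi\|)$. For large $C$ we conclude that
\[\Pi\Delta X+h\Delta\Xi=(I-hH)y+\zeta,\qquad\|\zeta\|\le\tfrac14hg\,(\|y\|+\|\Delta\Xi\|).\]
Call the left side $x$. Then
\begin{align*}
\|\Pi_+x\|-\|\Pi_-x\|&\le(1-h(a+g))\|\Pi_+y\|-(1-ha)\|\Pi_-y\|+2\|\zeta\|\\
&\le(1-h(a+g/2))\big(\|\Pi_+y\|-\|\Pi_-y\|\big)+hg\|\Delta\Xi\|/2,
\end{align*}
which implies (c).
\end{proof}

\subsection{Finite Termination}

\begin{thm}\label{thm:main}
Fix step sizes $\eta_k\in(0,\infty]$ with $\sum_k\min\{\eta_k,1\}=\infty$. For almost every $X_0\in\cA$, and for almost every $X_0\in\cL_r$ for each $r$, every PGA sequence starting at $X_0$ is eventually constant and equal to a matrix of rank $d$.
\end{thm}
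\begin{proof}
The hypothesis says that $\sum h_k=\infty$. Consider a sequence that never reaches rank $d$. By Lemma~\ref{lem:mono}, its rank is eventually a constant $r>d$. From then on $\lambda_r(X_k)-1\ge\tau_k(\lambda_r(X_{k+1})-1)$. Iterating this, and using $\prod_{j\ge k}\tau_j=0$, gives $\lambda_r(X_k)\ge1$. So the tail of the sequence lies in the compact set $E=\{X\in\cL_r:\lambda_r(X)\ge1\}$.

We show that the sequence converges, by the argument of \cite{ama}. Let $\grad f(X)$ be the projection of $X$ onto $T_X$. By \eqref{eq:vel}, $-\grad f(X_{k+1})$ is the projection of $W_k$ onto $T_{X_{k+1}}$. Since $\grad f$ is Lipschitz on $E$, we get $\|\grad f(X_k)\|\le C\|W_k\|$. By Lemma~\ref{lem:mono},
\[f(X_{k+1})-f(X_k)\ge c\,\|\grad f(X_k)\|\,\|X_{k+1}-X_k\|\]
for some $c>0$. Let $\epsilon_k=\lim_jf(X_j)-f(X_k)$. If some $\epsilon_k=0$, the sequence is eventually constant. Otherwise, the \L{}ojasiewicz inequality for analytic functions and the compactness of $E$ give $\theta\in(0,1)$ and $c'>0$ with $\|\grad f(X_k)\|\ge c'\epsilon_k^\theta$ for large $k$. By concavity,
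\[\epsilon_k^{1-\theta}-\epsilon_{k+1}^{1-\theta}\ge(1-\theta)cc'\|X_{k+1}-X_k\|.\]
In either case $X_k$ converges to some $X_\infty\in E$.

Since $\sum h_k\|W_k\|^2<\infty$, we have $\liminf\|W_k\|=0$, so $\grad f(X_\infty)=0$. Short chords of $\cL_r$ near $X_\infty$ are nearly tangent, so $\|W_k\|\le2\|\grad f(X_{k+1})\|\to0$. Passing to the limit in \eqref{eq:vel} shows that $X_\infty$ is $0$-stationary.

For each $r>d$, fix a countable dense set of $0$-stationary points in $\cL_r$. For such a point $\bar Y$ and $j\ge1$, let $\cN(\bar Y,j)$ be the set of points of $\cL_r$ that start a sequence with step sizes $\eta_j,\eta_{j+1},\dots$ whose steps are all $\rho$-slow at $\bar Y$. We have shown that a sequence that never reaches rank $d$ has $X_j\in\cN(\bar Y,j)$ for some $\bar Y$ and $j$.

For two points of $\cN(\bar Y,j)$, Lemma~\ref{lem:cone}(b,c) gives $q(\Delta X)\le2\rho\prod_{k\ge j}(1-h_kg/2)=0$. By part (a), $\|\Delta X\|\le4\|\Pi_-\Delta X\|$. So $\cN(\bar Y,j)$ is a Lipschitz image of a subset of a proper subspace of $T_{\bar Y}$, and is null in $\cL_r$. Apply Proposition~\ref{prop:null} $j$ times and take the countable union over $\bar Y$ and $j$.
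\end{proof}

\begin{obs}
The theorem fails whenever $\sum\eta_k<\infty$. For $X_0\in\cA$ close to $I$, the iterates $X_k=I+\prod_{j<k}(1+\eta_j)(X_0-I)$ remain positive definite.
\end{obs}

\subsection{Random Errors in the Gradient}

With small random errors, the exceptional starting points disappear and we obtain a polynomial bound. The coupling in the proof is the idea used in \cite{jin} for smooth unconstrained problems.

\begin{thm}\label{thm:noise}
There is an absolute constant $C$ with the following property. Let $0<\underline\eta\le1$, fix step sizes $\eta_k\in[\underline\eta,\infty)$, and let $0<\sigma\le(\underline\eta/m)^C$. Let $\Xi_k$ be independent and uniform on $\{\Xi\in\cH:\bd\Xi=0,\ \|\Xi\|\le\sigma\}$. For every $X_0\in\cL$, with probability at least $1-\sigma$, the iteration
\[X_{k+1}=P_\cL\big(X_k+\eta_k(X_k+\Xi_k)\big)\]
reaches a matrix of rank $d$ within $(m/\underline\eta)^C\log^2(1/\sigma)$ steps.
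\end{thm}
\begin{proof}
Take $\rho$ and $g$ from Lemma~\ref{lem:cone}, and let $\underline h=\underline\eta/2\le h_k$. Put
\[\ell=2+\lceil10\log(1/\sigma)/(\underline hg)\rceil,\qquad w=\lceil8m^2\ell/(\underline h\rho)^2\rceil.\]
For large $C$, the number $w\ell$ is at most the stated number of steps. Also $w\ell\le\sigma^{-2}$ and $\sigma\le\min\{\rho,\underline h/m\}$. Divide the first $w\ell$ steps into $w$ windows of $\ell$ steps. Call a window \emph{quiet} if the lengths $\|X_{k+1}-X_k\|$ in it sum to at most $\underline h\rho$.

The computation in Lemma~\ref{lem:mono} now gives $f(X_{k+1})-f(X_k)\ge\frac14\|X_{k+1}-X_k\|^2-\sigma^2$. So the squared lengths sum to at most $2m^2+4<8m^2$. A window that is not quiet contributes at least $(\underline h\rho)^2/\ell$. Hence some window is quiet.

Consider the window that begins at $X_j$. We bound the probability that it is quiet and $\rank X_{j+1}>d$. On this event $\bar Y=X_{j+1}$ is $\rho$-stationary, and the remaining steps of the window are $\rho$-slow at $\bar Y$. Condition on all errors except $\Xi_{j+1}$. This fixes $\bar Y$, and we choose a unit vector $\xi$ in the range of $\Pi_+$. Suppose two values of $\Xi_{j+1}$ differ by $t\xi$ and both make the window quiet. Lemma~\ref{lem:cone}(b,c) gives
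\[\underline h|t|/2\le q(\Delta X_{j+2})\le2\rho\,(1-\underline hg/2)^{\ell-2}\le\sigma^5/2.\]
So the event meets each line parallel to $\xi$ in a set of length at most $\sigma^5/\underline h$. In a ball of radius $\sigma$ and dimension at most $m^2$, such a set has relative volume at most $m\sigma^4/\underline h\le\sigma^3$. A union bound over the $w\le\sigma^{-2}$ windows completes the proof.
\end{proof}

\section{Infinite Step Sizes and Iterated Linear Optimization}\label{sec:ilo}

In this section the matrices are real, $d=1$, and gradients are exact. The matrices of rank one in $\cL$ are its vertices $xx^T$, with $x\in\{\pm1\}^n$. We write $C$ and $c$ for positive absolute constants, and $r_0$ for a large one.

We show that an infinite step, run backward, is nonexpansive in a suitable metric. As a result, the randomness in the starting point remains usable at all later times.

\subsection{Reversing a Step}

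\begin{defin}[States]
A \emph{state} is an $n\times n$ matrix $B\succeq0$ with positive diagonal. Write $B=\Lambda[B]\Lambda$, with $\Lambda$ positive diagonal and $[B]\in\cL$. A state $B'$ is a \emph{successor} of $B$ if $B\preceq\Theta$ and $B\Theta^{-1}B'=B'$, where $\Theta$ is diagonal with entries $(B_{ii}B'_{ii})^{1/2}$. A \emph{face} is the set of all states with a given range.
\end{defin}

If $Y\in\cM([B])$, write $[B]=D-Z$ as in \eqref{eq:step}. Then $B'=\Lambda DYD\Lambda$ is a successor of $B$, with $\Theta=\Lambda^2D$ and $[B']=Y$. So every sequence of infinite steps from $[B]$ lifts to a chain of successors.

A face of rank $r$ consists of the matrices $UbU^T$, where $U$ is a fixed $n\times r$ matrix with rows $u_i^T$, and $b\succ0$. Put $|u|_b=(u^Tbu)^{1/2}$. The successors of $UbU^T$ are the states $UGU^T$ for which there is $R$ with
\begin{equation}\label{eq:succ}
b^{-1}=\sum_i\frac{u_iu_i^T}{|u_i|_b\,|u_i|_G}+R,\qquad R\succeq0,\quad RG=0.
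\end{equation}
We give the face the complete metric $\dist(b,\tilde b)=\min\{t:e^{-t}b\preceq\tilde b\preceq e^tb\}$ of Thompson \cite{thompson}, and the measure $d\mu=(\det b)^{-(r+1)/2}db$. Neither depends on $U$, so any given point can be moved to $b=I$. Balls are open.

Let $e^{t_1}>\dots>e^{t_r}$ be the eigenvalues of $b$, and let $dO$ be Haar probability measure on the eigenvectors. The usual formula for $db$ in these coordinates gives
\begin{equation}\label{eq:polar}
d\mu=\kappa_r\prod_{a<c}2\sinh\frac{t_a-t_c}2\,dt\,dO
\end{equation}
with a constant $\kappa_r$. The volume $v_r(\delta)$ of a ball of radius $\delta\le1$ satisfies
\begin{equation}\label{eq:vol}
\kappa_re^{-2r^2}\delta^{r^2}\le v_r(\delta)\le\kappa_re^{r^2}.
\end{equation}
For the lower bound, confine the $t_a$ to intervals of length $\delta/r$ separated by gaps of the same length, and use $r!\ge(r/e)^r$.

The contraction argument below is the one used for Lewis weights in \cite{cp}.

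\begin{lem}\label{lem:inverse}
Fix a face of rank $r$.
\begin{enumerate}[(a)]
\item For $G,R\succeq0$ with all $|u_i|_G>0$, the first equation in \eqref{eq:succ} has a unique solution $b=S_R(G)$. It depends smoothly on $(G,R)$, and $S_R$ is nonexpansive on the face of $G$.
\item Almost every $b$ has at most one successor.
\item There are a measure $\nu$ on pairs $(E,R)$, where $E$ is a face, and weights $j=j_{E,R}\ge0$ on $E$, such that for Borel $\psi\ge0$,
\[\int\sum_{G\text{ successor of }b}\psi(b,G)\,d\mu(b)=\iint_E\psi(S_R(G),G)\,j(G)\,d\mu(G)\,d\nu(E,R).\]
Moreover, $j(\tilde G)\le e^{8r^2\dist(G,\tilde G)}j(G)$ on $E$.
\end{enumerate}
\end{lem}
\begin{proof}
The inverse of the right side of \eqref{eq:succ} is $\frac12$-Lipschitz in each of $b$ and $G$. This gives existence, uniqueness and nonexpansiveness. Differentiating \eqref{eq:succ} gives
\begin{equation}\label{eq:deriv}
(2I-\Phi)\dot b=\Psi\dot G-2b\dot Rb,
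\end{equation}
where
\[\Phi H=\sum_i\frac{u_i^THu_i}{|u_i|_b^3|u_i|_G}\,bu_iu_i^Tb,\qquad\Psi K=\sum_i\frac{u_i^TKu_i}{|u_i|_b|u_i|_G^3}\,bu_iu_i^Tb.\]
Let $\alpha_i=|u_i|_b/|u_i|_G$. In coordinates where $b=I$, put $v_i=u_i/|u_i|$. Then
\begin{equation}\label{eq:frame}
\sum_i\alpha_iv_iv_i^T\preceq I,\qquad\sum_i\alpha_i\le r,\qquad\Phi H=\sum_i\alpha_i(v_i^THv_i)v_iv_i^T.
\end{equation}
So the eigenvalues of $\Phi$ lie in $[0,1]$ and sum to at most $r$. Hence $\det(I-\Phi/2)\ge2^{-r}$, and smoothness follows from the implicit function theorem.

The successors of $b$ are the maximizers, with all $|u_i|_G>0$, of the concave function $2\sum_i|u_i|_G/|u_i|_b-\tr(b^{-1}G)$ on $G\succeq0$. If there are two, there are uncountably many of some rank $s$. The pairs $(G,R)$ with $\rank G=s$ and $RG=0$ form a manifold of dimension $r(r+1)/2$. So $b$ is then a critical value of $(G,R)\mapsto S_R(G)$, and Sard's theorem gives (b).

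Give this manifold the measure $dG\,dR$, which is Riemannian volume on matrices of rank $s$ times Lebesgue measure on their normal spaces. The normal part of $\dot R$ is free. For tangent $K$, differentiating $RG=0$ gives $\langle\dot R,K\rangle=-2\tr(R\dot GG^+K)$. By \eqref{eq:deriv}, the Jacobian from $dG\,dR$ to $d\mu(b)$ is
\begin{equation}\label{eq:jac}
J=\frac{(\det b)^{(r+1)/2}\det Q}{\det(I-\Phi/2)},\qquad Q(K)=\frac12\sum_i\frac{(u_i^TKu_i)^2}{|u_i|_b|u_i|_G^3}+2\tr(RKG^+K),
\end{equation}
where $Q$ is a quadratic form on the tangent space at $G$. This space depends only on the face $E$ of $G$. Let $p(G)$ be the product of the nonzero eigenvalues of $G$. Then $dG=p(G)^{r-s+(s+1)/2}d\mu(G)\,dE$ for an invariant measure $dE$ on ranges. The area formula, summed over $s$, gives the identity in (c) with $j=p^{r-s+(s+1)/2}J$.

Finally, move $G$ by a distance $t$ in $E$, so that $b$ moves by at most $t$. The powers of $p$ and $\det b$ each change by a factor at most $e^{r^2t}$. The form $Q$ changes by a factor at most $e^{2t}$. The eigenvalues of $\Phi$ are those of the form $\sum_i(u_i^THu_i)^2/(|u_i|_b^3|u_i|_G)$ relative to $\tr(b^{-1}Hb^{-1}H)$. Each changes by a factor at most $e^{4t}$, so $\log\det(I-\Phi/2)$ changes by at most $4r^2t$. The total change in $\log j$ is at most $8r^2t$.
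\end{proof}

\subsection{Thin Sets}

\begin{defin}[Thin Sets]
For a function $F\ge0$ on a face, let $F^\delta(b)$ be its supremum on $\Ball(b,\delta)$. A Borel set $A$ of states is \emph{$(\delta,p)$-thin up to rank $r$} if $\int_AF\,d\mu\le p\int F^\delta\,d\mu$ for every Borel $F\ge0$ on every face of rank at most $r$.
\end{defin}

Thinness persists when $\delta$ increases, and the values of $p$ add under unions. If $A$ fills at most a fraction $p$ of every ball of radius $\delta$, then $A$ is $(\delta,p)$-thin. This follows by integrating $\int_{A\cap\Ball(b,\delta)}F\,d\mu\le p\,v_r(\delta)F^\delta(b)$ over $b$.

Let $A^-$ be the set of states with a successor in $A$. Let $A(s,\ell)$ be the set of states from which some chain of $\ell$ successors ends at rank greater than $s$. All sets to which we apply this notation are semialgebraic.

\begin{lem}\label{lem:transfer}
Let $A$ be $(\delta,p)$-thin up to rank $r$ and consist of states of rank greater than $s\ge0$.
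\begin{enumerate}[(a)]
\item On every face of rank at most $r$, $\int_{A^-}F\,d\mu\le pe^{8r^2\delta}\int_{A(s,1)}F^\delta\,d\mu$.
\item If $r\ge r_0$ and $\delta\le r^{-4}$, then $A^-$ is $(r^{-1/8}\delta,\ p\exp(r^{5/3}))$-thin up to rank $r$.
\end{enumerate}
\end{lem}
\begin{proof}
Lemma~\ref{lem:inverse}(c) and thinness on each face $E$ give
\begin{equation}\label{eq:transfer}
\int_{A^-}F\,d\mu\le pe^{8r^2\delta}\iint_E(F\circ S_R)^\delta j\,d\mu\,d\nu,
\end{equation}
where only faces of rank greater than $s$ are included. Nonexpansiveness gives $(F\circ S_R)^\delta\le F^\delta\circ S_R$. Lemma~\ref{lem:inverse}(b,c) now gives (a).

For (b), fix $(E,R)$ and $G_0\in E$. Choose coordinates on the two faces in which $G_0=I$ and $S_R(G_0)=I$. At this point $\Psi K=\sum_i\alpha_i(w_i^TKw_i)v_iv_i^T$ for some unit vectors $w_i$. By \eqref{eq:frame}, the derivative $L=(2I-\Phi)^{-1}\Psi$ of $S_R$ does not increase spectral norms. Its singular values, for the Frobenius norm, sum to at most $r$. Let $\beta=r^{-2}$. On $\Ball(G_0,2\beta)$ the scalar coefficients in $\Phi$ and $\Psi$ change by factors $1+O(\beta)$. So by \eqref{eq:frame} the derivative of $S_R$ there is within $C\beta$ of $L$, as an operator for the spectral norm.

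Let $\theta=r^{-1/7}$, and let $\mathcal U$ be the unit ball of the spectral norm. Both $\mathcal U$ and $L\mathcal U$ have Frobenius radius at most $\sqrt r$. At most $r^{3/2}/\theta$ singular values of $L$ exceed $\theta/\sqrt r$, so $L\mathcal U$ is within $\theta$ of a subspace of that dimension. Hence there is a set $\mathcal Z\subseteq\mathcal U$ with
\[|\mathcal Z|\le(3\sqrt r/\theta)^{r^{3/2}/\theta}\]
such that $L\mathcal Z$ is a $4\theta$-net of $L\mathcal U$.

Let $G\in\Ball(G_0,\beta)$ and $\dist(G,\tilde G)<\delta$. Then $\tilde G-G\in2\delta\mathcal U$. So for some $z\in\mathcal Z$,
\[\dist\big(S_R(\tilde G),S_R(G+2\delta z)\big)\le C(\theta+\beta)\delta<\delta',\qquad\text{where }\delta'=r^{-1/8}\delta.\]
Thus $(F\circ S_R)^\delta(G)\le\sum_{z\in\mathcal Z}F^{\delta'}(S_R(G+2\delta z))$. The Lebesgue density of $j\,d\mu$ varies by a bounded factor on $\Ball(G_0,2\beta)$. Therefore
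\[\int_{\Ball(G_0,\beta)}(F\circ S_R)^\delta j\,d\mu\le C|\mathcal Z|\int_{\Ball(G_0,\beta+3\delta)}(F^{\delta'}\circ S_R)\,j\,d\mu.\]
By \eqref{eq:polar} and $\delta/\beta\le r^{-2}$, the volumes of these two balls have bounded ratio. Integrating over $G_0$ gives the same inequality with both integrals over $E$. Insert this in \eqref{eq:transfer} and finish as in (a). Since $3/2+1/7<5/3$, we have $C|\mathcal Z|\le\exp(r^{5/3})$.
\end{proof}

\begin{lem}\label{lem:drop}
Let $\delta\le1$ and $\ell\ge1$.
\begin{enumerate}[(a)]
\item For real $q\ge r_0$, the set $A(q/2,\ell)$ is $\big(\delta,(e^3/\delta)^{q^2}q^{-\ell q^2/10}\big)$-thin up to rank $q$.
\item For $r\ge2$, the set $A(r-1,\ell+1)$ is $\big(\delta,(e^3/\delta)^{r^2}4^{-\ell}(2+2\ell\log n)^r\big)$-thin up to rank $r$.
\end{enumerate}
\end{lem}
\begin{proof}
Work on a face of rank $r$, in a common orthonormal eigenbasis of $G$ and $R$. Let $g_1\ge\dots\ge g_s$ be the nonzero eigenvalues of $G$. Let $\varrho_c$ be the eigenvalues of $R$, so $\varrho_c=0$ for $c\le s$. For $a\le s$ put
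\[m_{ac}=\sum_i\frac{g_au_{ia}^2u_{ic}^2}{|u_i|_b|u_i|_G^3}.\]
The matrices $e_ae_a^T$ and $(e_ae_c^T+e_ce_a^T)/\sqrt2$, with $a\le s$ and $a<c$, are an orthonormal basis of the tangent space. By \eqref{eq:jac} and \eqref{eq:succ}, the diagonal entries of $Q$ satisfy
\begin{equation}\label{eq:diag}
Q_{aa}=\frac{m_{aa}}{2g_a},\qquad Q_{ac}=\frac{m_{ac}+\varrho_c}{g_a},\qquad\sum_{a\le s}m_{ac}+\varrho_c=(b^{-1})_{cc}.
\end{equation}

(a) We bound the measure of the $b\in\Ball(I,2)$ with a successor of rank $s$. In eigenvalue coordinates,
\[dG\,dR=\kappa_r\prod_{a<c\le s}(g_a-g_c)\prod_{a\le s}g_a^{r-s}\prod_{s<a<c}|\varrho_a-\varrho_c|\;dg\,d\varrho\,dO.\]
Let $Q_0$ be the restriction of $Q$ to diagonal matrices. Fischer's inequality gives $\det Q\le\det Q_0\prod_{a<c}Q_{ac}$. We have $e^{-2}I\preceq b\preceq e^2I$ and $0\le\varrho_c\le e^2$. For $2\le c\le s$, \eqref{eq:diag} and the AM-GM inequality give $\prod_{a<c}m_{ac}\le(e^2/(c-1))^{c-1}$. For $c>s$, each $g_aQ_{ac}$ is at most $e^2$. Hence
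\[J\,dG\,dR\le\kappa_re^{Cr^2}\prod_{i<s}i^{-i}\,\det Q_0\;dg\,d\varrho\,dO.\]
Rescaling the $u_i$ does not affect \eqref{eq:succ}, so assume $|u_i|=1$. For fixed $O$, the function $\varphi(g)=2\sum_i|u_i|_G$ is concave. On the region of integration, $Q_0\preceq-e\nabla^2\varphi$ and $\nabla\varphi\in[0,e^3]^s$. The gradient of a concave function is injective where its Hessian is nonsingular. So the integral of $\det Q_0$ over $g$ is at most $e^{4s}$. It follows that, for $r\le q$,
\[\mu\big(\Ball(I,2)\cap A(q/2,1)\big)\le\kappa_re^{Cq^2}\prod_{i\le q/2-1}i^{-i}\le e^{-8q^2}q^{-q^2/10}v_r(1).\]

Let $p_\ell$ be the supremum of the fraction of a unit ball filled by $A(q/2,\ell)$, over faces of rank at most $q$. This set is $(1,p_\ell)$-thin. Lemma~\ref{lem:transfer}(a), with $F$ the indicator of a unit ball, gives $p_{\ell+1}\le q^{-q^2/10}p_\ell$. We pass to balls of radius $\delta$ using \eqref{eq:vol}.

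(b) Now $s=r$ and $R=0$. Let $\chi(b,G)=\prod_{a<c}(g_a/g_c)^{1/2}$, where $g_1\ge\dots\ge g_r$ are the eigenvalues of $b^{-1}G$. For $M=G^{1/2}b^{-1/2}$ we have $\chi=|\det M|^{1-r}\prod_{i<r}\|\wedge^iM\|_{\rm op}^2$. Hence $\chi(b,b'')\le\chi(b,b')\chi(b',b'')$. Take coordinates with $b=I$. By Hadamard's inequality and \eqref{eq:diag}, the Jacobian of $S_0$ with respect to $\mu$ is
\[(\det G)^{(r+1)/2}J\le\frac{\prod_{a\le c}m_{ac}}{\chi(b,G)}\le\frac{\prod_{c\le r}c^{-c}}{\chi(b,G)}\le\frac1{4\chi(b,G)}.\]

Let $b_0,\dots,b_{\ell+1}$ be a chain of rank $r$ with $b_0\in\Ball(I,1)$. The Jacobian of $S_0^\ell$ at $b_\ell$ is at most $4^{-\ell}e^{r^2}/\chi(I,b_\ell)$. By \eqref{eq:frame}, $\alpha_i\le1$, so $|u_i|_{b_k}$ is nondecreasing in $k$. Then \eqref{eq:succ} gives $b_k\preceq b_{k+1}$ for $k<\ell$. The largest eigenvalue $\lambda$ of $b_k^{-1}b_{k+1}$ satisfies $\lambda\le\tr(b_k^{-1}b_{k+1})=\sum_i\alpha_i^{-1}\le n\sqrt\lambda$. Therefore $e^{-1}I\preceq b_\ell\preceq en^{2\ell}I$. By \eqref{eq:polar}, $d\mu/\chi(I,\cdot)\le\kappa_r\,dt\,dO$. So the possible $b_0$ have measure at most $\kappa_re^{r^2}4^{-\ell}(2+2\ell\log n)^r$, and \eqref{eq:vol} finishes the proof.
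\end{proof}

\begin{prop}\label{prop:thin}
If $\delta\le cn^{-5}$, there is $K\le C\log(1/\delta)$ such that $A(1,K)$ is $(\delta,3n\delta)$-thin up to rank $n$.
\end{prop}
\begin{proof}
Let $r_1$ be a sufficiently large constant. Put $s(r)=\lfloor r^{0.9}\rfloor$ for $r\ge r_1$, and $s(r)=r-1$ for $2\le r<r_1$. We claim that $A(s(r),\ell(r))$ is $(\delta,\delta)$-thin up to rank $r$ for some
\[\ell(r)\le C\Big(\log r+\frac{\log(1/\delta)}{\log r}\Big).\]
For $r<r_1$ this follows from Lemma~\ref{lem:drop}(b). For $r\ge r_1$, let
\[k=\Big\lceil\frac{8\log(1/\delta)}{\log r}\Big\rceil,\qquad a=100+\lceil kr^{-0.1}\rceil,\qquad w=\lceil0.1\log_2r\rceil,\qquad q_i=2^{-i}r.\]
For $i<w$ we have $q_i\ge r^{0.9}$. By Lemma~\ref{lem:drop}(a), the states of rank at most $q_i$ in $A(q_i/2,a)$ form an $(r^{-4},\exp(-ar^{1.8}))$-thin set. A chain of $wa$ successors that starts at rank at most $r$ and ends above $r^{0.9}\ge q_w$ lies in the $i$-th of these sets at time $ia$, for some $i<w$. By Lemma~\ref{lem:transfer}(a), $A(s(r),wa)$ is $(r^{-4},w\exp(a-ar^{1.8}))$-thin up to rank $r$.

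Now apply Lemma~\ref{lem:transfer}(b) $k$ times. The radius becomes at most $r^{-k/8}\le\delta$. Since $ar^{1.8}\ge100r^{1.8}+kr^{1.7}$, the second parameter becomes
\[w\exp(a+kr^{5/3}-ar^{1.8})\le e^{-kr}\le\delta.\]
This proves the claim with $\ell(r)=k+wa\le2k+101\log r$.

Define $n_0=n$ and $n_{i+1}=s(n_i)$ until the value $1$ is reached, and let $K=\sum_i\ell(n_i)$. Above $r_1$ the numbers $\log n_i$ decrease geometrically. So $\sum_i\log n_i\le C\log n$ and $\sum_i1/\log n_i\le C$, which gives $K\le C\log(1/\delta)$.

Split a chain of length $K$ into stages of lengths $\ell(n_i)$. If the chain ends above rank one, some stage $i$ starts at rank at most $n_i$ and ends above $n_{i+1}$. There are fewer than $n$ stages. By the claim and Lemma~\ref{lem:transfer}(a), $A(1,K)$ is $(\delta,n\delta e^{8n^2\delta K})$-thin. Finally, $8n^2\delta K\le1$ when $c$ is small.
\end{proof}

\subsection{Smoothed Complexity}

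Let $\Gamma$ be symmetric, with zero diagonal and independent standard Gaussian entries above the diagonal. In the next theorem $X_0$ need not lie in $\cL$. It may be a perturbed solution of the Max-Cut relaxation. It may also be a perturbed cost matrix, in which case the first step solves the relaxation.

\begin{thm}\label{thm:log}
Let $\cL$ be the real $n\times n$ elliptope. Let $M\in\cA$ have entries in $[-1,1]$, let $\sigma,\epsilon\in(0,1]$, and let $X_0=M+\sigma\Gamma$. With probability at least $1-\epsilon$, every sequence with $X_{k+1}\in\cM(X_k)$ reaches a vertex within $K\le C\log(n/(\sigma\epsilon))$ steps.
\end{thm}
\begin{proof}
Let $t=n/\epsilon$ and $\delta=c\sigma\epsilon^2n^{-5}$. By Chebyshev's inequality, all $|\Gamma_{ij}|\le t$ with probability at least $1-\epsilon/2$. On this event $Y=I+(X_0-I)/(4nt)$ is positive definite and $\cM(Y)=\cM(X_0)$. Let $B$ be the state with $[B]=Y$ for which the $z_i=\log B_{ii}$ are independent and uniform on $[0,1]$. Let $F$ be the $\mu$-density of the law of $B$, restricted to this event.

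In the coordinates $(z,Y)$, the measure $\mu$ is a constant times $(\det Y)^{-(n+1)/2}dz\,dY$. Moving $B$ by a distance less than $\delta$ changes each $z_i$ by at most $\delta$, each $Y_{ij}$ by at most $4\delta$, and $\log\det Y$ by at most $2n\delta$. So each $\Gamma_{ij}$ changes by at most $\theta=16nt\delta/\sigma$. Comparing Gaussian densities gives, for small $c$,
\[\int F^\delta\,d\mu\le(1+2\delta)^n\exp\big(n(n+1)\delta+n^2(t\theta+\theta^2)\big)\le2.\]
If some sequence is not at a vertex after $K$ steps, then $B\in A(1,K)$. By Proposition~\ref{prop:thin}, the probability of failure is at most $\epsilon/2+6n\delta\le\epsilon$.
\end{proof}

As in \cite{fl}, each linear optimization can be replaced by one projection. We do not give a bound on the step size that this requires.

\begin{cor}
In the setting of Theorem~\ref{thm:log} there is a finite $\eta_*=\eta_*(M,\sigma,\epsilon)$ such that, with probability at least $1-2\epsilon$, every PGA sequence with all $\eta_k\ge\eta_*$ reaches a vertex within $K+1$ steps.
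\end{cor}
\begin{proof}
Fix $X_0$ in the event of Theorem~\ref{thm:log}, and consider PGA sequences whose smallest step size tends to infinity. The relation $X-\tau Y\in N_\cL(Y)$ is closed. So along a subsequence $(X_1,\dots,X_K)$ converges to a sequence of infinite steps, and $X_K$ converges to a vertex $xx^T$. Once $x_ix_j(X_K)_{ij}>\tau_K$ for all $i,j$, the next iterate is $xx^T$. Hence a finite threshold works for this $X_0$. Choose $\eta_*$ to exceed that threshold outside an event of probability $\epsilon$.
\end{proof}

The last result shows that Theorem~\ref{thm:log} is optimal up to a constant factor when $\sigma\le1/n$ and $\epsilon$ is a small constant.

\begin{prop}\label{prop:lower}
For each $n\ge3$ there is $M\in\cL$ such that, with probability at least $3/4$, every sequence of infinite steps from $M+\sigma\Gamma$ needs at least $\log_{78}(1/(4\sigma))$ steps to reach a vertex.
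\end{prop}
\begin{proof}
Let $M=VV^T$, where $V$ has rows $v_i=(\cos\frac{\pi i}n,\sin\frac{\pi i}n)$. Then $M=\frac n2P$ for a projection $P$ of rank two. Let $P'=I-P$. For $Y\in\cL$ put $t=\tr(P'Y)\le n$, so that $\langle M,M-Y\rangle=nt/2$. Positivity of $Y$ gives $\|PYP'\|^2\le nt$ and $\|P'YP'\|^2\le nt$.

Write $P(Y-M)P=\frac2nVHV^T$, which has norm $\|H\|$. Since $Y-M$ has zero diagonal, the Cauchy-Schwarz inequality gives $\frac2n\sum_i|v_i^THv_i|\le2\sqrt{nt}+t\le3\sqrt{nt}$. A direct computation gives $\frac1n\sum_i(v_i^THv_i)^2\ge\|H\|^2/4$, and $|v_i^THv_i|\le\|H\|$. So $\|H\|\le6\sqrt{nt}$. Altogether,
\[\|Y-M\|^2\le39nt=78\langle M,M-Y\rangle.\]
If $Y\in\cM(X)$, the right side is at most $78\langle M-X,M-Y\rangle$. Hence $\|X_k-M\|\le78^k\sigma\|\Gamma\|$. Every matrix of rank one is at distance at least $n/2$ from $M$, and $\|\Gamma\|\le2n$ with probability at least $3/4$.
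\end{proof}

\end{document}
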